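# The Optimal Error in Depth-Width Tradeoffs for Concave Unimodal Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a shallow network fails to approximate an iterated map $f^k$, how badly must it fail? Sanford and Chatziafratis proved that for symmetric concave unimodal $f$, certain cycles force exponential width even at a small constant $L_\infty$ error. We determine how far this extends. If the itinerary of a cycle certifies a growth rate $\rho>\sqrt2$, then the optimal error constant is exactly $\rho(\rho-1)/4$. This is $1/4$ for period three and tends to the trivial limit $1/2$ for long increasing cycles. If $1<\rho\le\sqrt2$, then a constant exists for $L$-Lipschitz maps if and only if $L<\rho^2$. Finally, chaos is not needed: a map with zero entropy can require superpolynomial width at any prescribed error below $1/4$, but never at $1/4$. Our main tool is a sharp inequality between the entropy of a concave map and the length of its core.

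## 1 Introduction

Composing a function with itself is cheap for a deep neural network (NN) and can be very expensive for a shallow one. Telgarsky (2015) showed this for the tent map by counting oscillations. Chatziafratis et al. (2020a,b) extended the argument to maps with a period that is not a power of two, and Bu et al. (2020) related it to topological entropy.

The $L_\infty$ error in these general results depends on the map and can be arbitrarily small. Sanford and Chatziafratis (2022), henceforth SC, removed this dependence for maps that are symmetric, concave and unimodal. They obtain error $1/36$ from an increasing cycle and $0.035$ from a cycle of odd period. They also describe a phase transition between a doubling regime, where polynomial width suffices, and a chaotic regime. Their work prompts the following question:

> *For symmetric concave unimodal maps, at exactly which constant errors does depth help?*

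Our answer depends on the growth rate $\rho$ of the number of oscillations.

- For $\rho>\sqrt2$, we find the best error constant for every itinerary. The tent map is the worst case.
- For $1<\rho\le\sqrt2$, concavity and symmetry give no constant at all. We find the exact Lipschitz threshold that restores one.
- For $\rho=1$, superpolynomial separations exist precisely at errors below $1/4$.

### 1.1 Function Approximation and NNs

We write $\mathcal N(u,\ell)$ for the ReLU networks with depth $\ell$ and width at most $u$, and we measure error in the sup norm on $[0,1]$. A continuous piecewise linear function with $n$ pieces belongs to $\mathcal N(n,2)$.

Let $M(f)$ be the number of monotone pieces of $f$. For an interval $I$, the *crossing number* $C_I(f)$ is the largest number of intervals with disjoint interiors whose images under $f$ contain $I$. All our lower bounds use Telgarsky's argument.

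**Lemma 1.** *If $g\in\mathcal N(u,\ell)$ and $(2u)^\ell<C_I(f^k)$, then $\|f^k-g\|_\infty\ge|I|/2$.*

*Proof.* The function $g$ has at most $(2u)^\ell$ linear pieces (Telgarsky, 2015). If the error is below $|I|/2$, then inside every crossing some nonconstant piece of $g$ takes the midpoint of $I$ as a value. Each such piece does so at most once. ∎

### 1.2 Discrete Dynamical Systems

A continuous $f:[0,1]\to[0,1]$ is *unimodal* if $f(0)=f(1)=0$ and $f$ strictly increases and then strictly decreases. Let $\mathcal S$ be the class of concave unimodal maps with $f(x)=f(1-x)$. We make no differentiability assumption.

The *growth rate* of $f$ is $\rho(f)=\lim_k M(f^k)^{1/k}$, and its logarithm is the topological entropy. Unimodal maps have $\rho(f)\le2$. For $1\le s\le2$, the tent map $T_s(x)=s\min(x,1-x)$ has growth rate $s$.

The *itinerary* $\mathbf a$ of a cycle records the left-to-right order of its points. Its rate $\rho_{\mathbf a}$ is the growth rate of the piecewise linear map interpolating the cycle. For the increasing itinerary $12\dots p$, this is the largest root of $\lambda^p-2\lambda^{p-1}+1$. The smallest rate among itineraries of odd period $p\ge3$ is the largest root of $\lambda^p-2\lambda^{p-2}-1$. Both exceed $\sqrt2$ for $p\geq3$.

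We use two classical results.

**Fact 1** (see Alsedà et al., 2000; Collet and Eckmann, 1980). *Let $f$ be a continuous piecewise monotone interval map.*

1. *$M(f^k)\ge\rho(f)^k$. If $f$ is $L$-Lipschitz, then $\rho(f)\le\max(1,L)$.*
2. *$\rho(f)$ is the supremum of $\rho_{\mathbf a}$ over the cycles of $f$. It equals $1$ if and only if all periods are powers of two.*
3. *If $\mathbf a$ occurs in some unimodal map, then $\rho_{\mathbf a}<2$, and $\mathbf a$ occurs in every unimodal map of growth rate greater than $\rho_{\mathbf a}$.*

**Fact 2** (Milnor and Thurston, 1988). *Let $f$ be unimodal with maximizer $c$ and $\rho=\rho(f)>1$. There are signs $\sigma_n\in\{\pm1\}$, with $\sigma_n=1$ when $f^n(c)<c$ and $\sigma_n=-1$ when $f^n(c)>c$, such that $\theta_n=\sigma_1\cdots\sigma_n$ satisfies*
$$\sum_{n\ge1}\theta_n\rho^{-n}=-1.$$

Our proofs mostly use *centered coordinates*, replacing $f$ by $F(x)=2f(\frac{x+1}2)-1$ on $[-1,1]$. This makes symmetric maps even, preserves slopes, and doubles lengths and errors.

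### 1.3 Our Main Contributions

**Theorem 1 (Optimal error).** *For $\rho\in(\sqrt2,2]$ there is $\gamma_\rho>0$, nondecreasing in $\rho$, such that the following hold for all $k\ge1$.*

*(a) If $f\in\mathcal S$, $\rho(f)\ge\rho$, and $g\in\mathcal N(u,\ell)$ has $u<\frac12(\gamma_\rho\rho^k)^{1/\ell}$, then*
$$\|f^k-g\|_\infty\ge\frac{\rho(\rho-1)}4.$$

*(b) Some $g\in\mathcal N(2,2)$ has $\|T_\rho^k-g\|_\infty\le\rho(\rho-1)/4$.*

**Remark 1.** Let $\mathbf a$ be an itinerary of a unimodal map with $\rho_{\mathbf a}>\sqrt2$. Part (a) applies with $\rho=\rho_{\mathbf a}$ to every $f\in\mathcal S$ containing $\mathbf a$. By Fact 1, every tent map of slope above $\rho_{\mathbf a}$ contains $\mathbf a$. Hence $\rho_{\mathbf a}(\rho_{\mathbf a}-1)/4$ is the best constant for that itinerary.

**Theorem 2 (Lipschitz threshold).** *Let $\rho\in(1,\sqrt2]$, and let $q$ be the integer with $\rho^{2^q}\in(\sqrt2,2]$. There is $\gamma_\rho>0$ such that the following hold.*

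*(a) Suppose $f\in\mathcal S$ has $\rho(f)\ge\rho$ and is $L$-Lipschitz with $L<\rho^2$. Then every $g\in\mathcal N(u,\ell)$ with $u<\frac12(\gamma_\rho\rho^k)^{1/\ell}$ has*
$$\|f^k-g\|_\infty\ge\left(\frac{1-\sqrt L/\rho}{8}\right)^{q+1}.$$

*(b) For every $\epsilon>0$ there is a $\rho^2$-Lipschitz $f\in\mathcal S$ with four linear pieces and $\rho(f)=\rho$, such that every $f^k$ is within $\epsilon$ of a network in $\mathcal N(4k+1,2)$.*

**Remark 2.** Together, the theorems say that growth rate at least $\rho$ guarantees an exponential separation at constant error, over the $L$-Lipschitz members of $\mathcal S$, exactly when $\rho^2>\min(2,L)$.

**Theorem 3 (Zero entropy).**

*(a) For every $\epsilon<1/4$ there is $f\in\mathcal S$ with $\rho(f)=1$ such that every $g\in\mathcal N(u,\ell)$ with $\|f^k-g\|_\infty\le\epsilon$ satisfies*
$$(2u)^\ell\ge k^{(1/2-o(1))\log_2k}.$$
*In contrast, depth $k+1$ and width $O(k)$ achieve error $2^{-k}$.*

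*(b) For every $f\in\mathcal S$ with $\rho(f)=1$, depth two and width polynomial in $k$ achieve error $1/4$.*

**Our Techniques.** The *core* of $f$ is the interval $[f^2(\frac12),f(\frac12)]$. When $\rho>\sqrt2$, the iterates cross the whole core $\Omega(\rho^k)$ times, so the task is to bound its length. Fact 2 implies that a signed sum of the deviations of $f$ from a tent, taken along the orbit of $\frac12$, vanishes. If the core is too short, concavity makes the first two terms outweigh all terms of the opposite sign. For smaller rates, we track the core through successive period doublings. For zero entropy, we run period doubling backwards and obtain the hard map as the fixed point of a contraction.

## 2 Warm-up Examples

Two simple maps give the upper bounds in Theorems 1 and 2.

**The tent map.** The core of $T_\rho$ is invariant and has length $\rho(\rho-1)/2$. Let $m$ be its midpoint and put
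$$g(x)=m-\mathrm{ReLU}(m-\rho^kx)-\mathrm{ReLU}(m-\rho^k(1-x)).$$
By symmetry, consider $x\le\frac12$. If $\rho^kx\le m$, then $g(x)=\rho^kx=T_\rho^k(x)$. Otherwise $g(x)=m$ and $T_\rho^k(x)$ lies in the core. This proves Theorem 1(b).

**A concave map whose chaos is tiny.** Work in centered coordinates. Let $\tau=\rho^2\le2$ and $a=(1-1/\tau)(1+\eta)$, where $\eta\in(0,\epsilon]$ is small enough that $2\eta<a<1$. Define
$$F(x)=\min\big(a-|x|,\ \tau-1-\tau|x|\big).$$
This map is concave and $\tau$-Lipschitz. It sends $A=[-\eta,\eta]$ onto $B=[a-\eta,a]$, sends $B$ into $A$, and reflects $[\eta,a-\eta]$ onto itself. On $A$,
$$F^2(x)=\tau|x|-(\tau-1)\eta,$$
which is an inverted copy of $T_\tau$. Also, $F^2$ is $\tau$-Lipschitz on $[-\eta,a]$, which contains all cycles except the fixed point $-1$. Hence $\rho(F)=\sqrt\tau=\rho$.

Let $\hat F=\min(F,a-\eta)$. The orbits of a point under $F$ and $\hat F$ agree until they enter $A$, and then both alternate between $A$ and $B$. So $\|F^k-\hat F^k\|_\infty\le2\eta$.

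It remains to count the linear pieces of $\hat F^k$. The map $\hat F$ has three pieces on $[-1,\eta]$. The first maps onto $[-1,\eta]$. The other two map into $[\eta,a-\eta]$, where all iterates are affine. By induction, $\hat F^k$ has at most $2k+1$ pieces on $[-1,\eta]$, and so at most $4k+1$ in total. This proves Theorem 2(b).

For $\tau=2$, this map has every even period. No even period can therefore give a constant error by itself.

## 3 Depth-Width Tradeoffs via the Length of the Core

### 3.1 Notation

Let $h$ be an even unimodal map of $[-1,1]$, not necessarily concave. Write $c_n=h^n(0)$, $a=c_1$ and $b=-c_2$. When $a,b>0$, the core is $X=[-b,a]$, and $h$ has a unique positive fixed point $x^*<a$. There are three standard cases.

- **Trivial:** $a\le0$ or $b\le0$. At most two points first reach $0$ at any given time, so $M(h^k)\le2k$.
- **Horseshoe:** $a>0$ and $b>x^*$. Then $[-b,x^*]$ covers $[x^*,a]$ twice, and $[x^*,a]$ covers $[-b,x^*]$. So $h^k$ crosses each of these intervals at least $2^{\lfloor k/2\rfloor}$ times.
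- **Renormalizable:** $a>0$ and $0<b\le x^*$. Then $h^2$ maps $J=[-x^*,x^*]$ into itself, and every cycle of period greater than one alternates between $J$ and $h(J)=[x^*,a]$. The *renormalization* $Rh(x)=-h^2(x^*x)/x^*$ is even and unimodal, and $\rho(Rh)=\rho(h)^2$.

If $R^jh$ is defined, then it is a rescaling of $h^{2^j}$ on an interval $J_j$ centered at $0$. These intervals are nested, with $J_0=[-1,1]$. The intervals $h^i(J_j)$, $0\le i<2^j$, have disjoint interiors.

Suppose $\rho(h)>1$. The core contains every cycle of period greater than one. If $c_3\ge-b$, then $h(X)=X$, so $\rho(h|_X)=\rho(h)$. Otherwise both $[-b,0]$ and $[0,a]$ cover $X$. In either case,
$$\rho(h)\le\mathrm{Lip}(h|_X).\tag{1}$$

For a concave map with $\rho(F)>1$, write $F(x)=a-G(|x|)$. Here $G$ is convex and increasing, with $G(0)=0$, $G(a)=a+b$ and $G(1)=1+a$. Convexity gives $b\le a^2\le a$, so the core is invariant and $|c_n|\le a$ for all $n$. If $a<1$, the slopes on the core are at most $(G(1)-G(a))/(1-a)<1/(1-a)$. With (1), this yields
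$$a>1-1/\rho(F).\tag{2}$$

### 3.2 Growth Rates Above $\sqrt2$

The key lemma says that the tent map has the shortest core for its entropy.

**Lemma 2 (Core inequality).** *If $f\in\mathcal S$ and $\rho=\rho(f)>\sqrt2$, then*
$$f(\tfrac12)-f^2(\tfrac12)\ge\frac{\rho(\rho-1)}2.$$
*For $\rho<2$, equality holds only for $f=T_\rho$.*

**Lemma 3 (Core crossings).** *For $\rho_0>\sqrt2$ there is $\gamma>0$, nondecreasing in $\rho_0$, such that every even unimodal $h$ with $\rho(h)\ge\rho_0$ has $C_X(h^k)\ge\gamma\rho(h)^k$ for all $k$.*

The proofs are in Appendices A.1 and A.2. Theorem 1(a) follows by applying Lemma 1 to the core.

### 3.3 Growth Rates at Most $\sqrt2$

At these rates, the exponential growth may be confined to the core of a renormalization and its images. The next lemma, proved in Appendix A.3, keeps that core from collapsing.

**Lemma 4.** *Under the hypotheses of Theorem 2(a), let $\delta=1-\sqrt L/\rho$. If $j\le q$ and $R^jF$ is defined, then the core $X_j$ of $F^{2^j}|_{J_j}$ has length at least $\delta(\delta/8)^j$.*

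*Proof of Theorem 2(a).* Let $r\le q$ be the largest index for which $h=R^rF$ is defined. If $r=q$, then Lemma 3 applies to $h$ with $\rho_0=\rho^{2^q}$. If $r<q$, then $h$ is in the horseshoe case and $\rho^{2^r}\le\sqrt2$.

In both cases, some interval $I$ with $|I|\ge|X_r|/2$ is crossed at least $\gamma\rho^{2^rm}$ times by $F^{2^rm}|_{J_r}$ for every $m$, where $\gamma$ depends only on $\rho$.

Write $k=2^rm+i$ with $0\le i<2^r$. The image of $F^i$ contains $J_r$, and $\rho^i\le2$. Hence $C_I(F^k)\ge\gamma\rho^k/2$. In the original coordinates, Lemma 1 gives error at least $|I|/4\ge(\delta/8)^{q+1}$. ∎

## 4 Zero Entropy and the Phase Transition

The doubling regime of SC consists of maps with finitely many periods, and their chaotic regime consists of maps with positive entropy. Between them lie the maps whose periods are exactly the powers of two. Our hard example is of this kind. We need three lemmas, proved in Appendix B.

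**Lemma 5 (Entry intervals).** *Suppose $R^jF$ is defined. For each tuple $\mathbf n=(n_0,\dots,n_{j-1})$ of nonnegative integers, put $\nu(\mathbf n)=\sum_i2^in_i$. One can assign between $1$ and $2^j$ intervals to each tuple so that:*

1. *$F^{\nu(\mathbf n)}$ maps each interval of $\mathbf n$ homeomorphically onto $J_j$;*
2. *all the intervals have disjoint interiors;*
3. *if $F^i(x)=0$, then $x$ lies in an interval of some $\mathbf n$ with $\nu(\mathbf n)\le i$.*

**Lemma 6 (A long wandering interval).** *For $0<\eta<1/8$ there are an even concave Lipschitz unimodal map $F$ with $R^4F=F$ and an interval $W$ with $|W|\ge1-6\eta$, such that for every $n\ge0$,*
$$W\subset F^{i_n}(J_{4n})\quad\text{for some }1\le i_n\le16^n.$$
*Outside $J_{4n}$, the map $F$ has $O(n)$ linear pieces.*

**Lemma 7.** *If $F$ is even, concave, unimodal and renormalizable infinitely often, then $|J_j|\to0$.*

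*Proof of Theorem 3(a).* Apply Lemma 6 with $(1-6\eta)/4>\epsilon$. A renormalizable map has no odd period above one, and renormalizing halves its even periods. So all periods of $F$ are powers of two, and $\rho(F)=1$.

Given large $k$, let $j=4n$ be maximal with $2^j\le k/2$. For $1\le i<j$, choose any integer $n_i\in[0,k/(j2^{i+1})]$. Each choice extends, through a unique $n_0\ge0$, to a tuple with $\nu(\mathbf n)=k-i_n$. The image under $F^k$ of an interval of this tuple contains $W$. Therefore
$$C_W(F^k)\ge\prod_{i=1}^{j-1}\frac{2^{j-i}}j=k^{(1/2-o(1))\log_2k},$$
and Lemma 1 gives the lower bound.

For the upper bound, let $S$ be the Lipschitz constant of $F$, and let $\hat F$ be $F$ flattened on $J_{4n}$. Then $\hat F$ has $O(n)$ linear pieces and $\|F^k-\hat F^k\|_\infty\le kS^k|J_{4n}|$. Since $R^4F=F$, the length $|J_{4n}|$ decays geometrically, so $n=O(k)$ suffices. ∎

*Proof of Theorem 3(b).* We first split $[-1,1]$ into polynomially many closed intervals whose images under $F^k$ have length less than $1$. An interval on which $F^k$ is monotone splits into three such intervals. Whenever $R^jF$ is defined, Lemma 5 covers all turning points of $F^k$ by at most $(2k)^j$ entry intervals with $\nu(\mathbf n)<k$.

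Suppose renormalization stops at level $j$. Zero entropy excludes the horseshoe case, so $R^jF$ is trivial. Then $F^k$ has $O(k)$ monotone pieces on each entry interval, which suffices.

Otherwise, Lemma 7 lets us fix $j$ with $|J_j|<1$. Each $F^i(J_j)$ lies inside $J_j$ or on one side of it, so its length is less than $1$. The entry intervals thus need no further splitting.

On each interval of the partition, approximate $F^k$ by the midpoint of its image. The error is strictly below $1/2$. By continuity it stays so when the jumps are replaced by sufficiently steep linear pieces. In the original coordinates it is below $1/4$. ∎

## 5 Comparison with Prior Works

The table compares the errors at which exponential width is guaranteed throughout $\mathcal S$. We keep the exponential bases of SC. We have not optimized the prefactor $\gamma_\rho$, which is smaller than theirs.

| Assumption | Base $\rho$ | Error in SC | Optimal error |
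|---|---|---|---|
| Period 3 | 1.618 | 0.035 | **0.25** |
| Increasing 4-cycle | 1.839 | 0.028 | **0.386** |
| Increasing $p$-cycle, $p\to\infty$ | $\to2$ | 0.028 | **→ 0.5** |
| Period 5 | 1.513 | 0.035 | **0.194** |
| Odd period $p\to\infty$ | $\to\sqrt2$ | 0.035 | **→ 0.146** |
| Any even period | n/a | none | **0** |

Our arguments also have predecessors in dynamics.

- **Entropy of concave maps.** Comparison theorems are known within the skew tent family (Misiurewicz and Visinescu, 1991) and the trapezoid family (Brucks et al., 1991). For general concave maps, entropy need not even increase with height (Bruin, 1995). We know of no earlier form of Lemma 2.
- **Zero entropy.** Superpolynomial growth of $M(f^k)$ at the limit of period doubling follows from classical kneading theory (Milnor and Thurston, 1988), but that count says nothing about the size of the oscillations. Misiurewicz and Smítal (1988) obtain wandering intervals at zero entropy using maps with a flat top. Such maps are not in $\mathcal S$, and Lemma 7 shows that in $\mathcal S$ the intervals around the maximizer always shrink to a point. Our example instead has countably many linear pieces.
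- **Standard tools.** The operator $Q_\psi$ in Appendix B is a version of the classical square root of an interval map (see Alsedà et al., 2000). Lemma 3 adapts the usual two-step argument for tent maps of slope above $\sqrt2$. Lemma 7 uses Denjoy's distortion argument.

## 6 Conclusion

The constant-error bounds of SC improve to $\rho(\rho-1)/4$ and no further. They extend to growth rates at most $\sqrt2$ exactly when $L<\rho^2$. At a fixed accuracy, positive entropy is neither necessary nor sufficient for a superpolynomial separation, even among symmetric concave maps. We leave open the best constant in Theorem 2(a).

## Appendix A: Proofs for Section 3

### A.1 Proof of Lemma 2

In centered coordinates, the claim is $a+b\ge\rho(\rho-1)$. Put
$$E(z)=\rho z-G(z),\qquad d=a-(\rho-1),\qquad t=2-\rho.$$
The function $E$ is concave, with $E(0)=0$, $E(1)=-d$ and $E(a)=\rho a-(a+b)$. Assume $a+b\le\rho(\rho-1)$, which is equivalent to
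$$E(a)\ge\rho d.\tag{3}$$

It suffices to show that $E(a)\le0$. Indeed, (3) then gives $d\le0$, and concavity gives $0\ge E(a)\ge aE(1)=-ad\ge0$. So $d=E(a)=0$ and $a+b=\rho(\rho-1)$. If $\rho<2$, then $E$ vanishes at the three distinct points $0,a,1$. It therefore vanishes identically, and $F$ is the tent map.

Suppose instead that $E(a)>0$. Then $E\ge0$ on $[0,a]$. Let $z$ maximize $E$ on $[0,a]$, and set
$$\mu=E(z),\qquad\alpha=E(a)/\mu,\qquad\beta=E(b)/\mu.$$
We derive incompatible bounds on $\rho\alpha+\beta$.

**Upper bound.** With the signs of Fact 2,
$$c_{n+1}-\rho\sigma_nc_n=a+E(|c_n|).$$
Multiply by $\theta_n\rho^{-n}$ and sum over $n\ge1$. The left side telescopes to $-c_1=-a$. By Fact 2, the constant $a$ on the right also contributes $-a$. Hence
$$\sum_{n\ge1}\theta_n\rho^{-n}E(|c_n|)=0.$$
We have $\theta_1=\theta_2=-1$, and every $E(|c_n|)$ lies in $[0,\mu]$. By Fact 2 again, the total weight of the terms with positive sign is
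$$\sum_{\theta_n=1}\rho^{-n}=\frac12\left(\frac1{\rho-1}-1\right)=\frac t{2(\rho-1)}.$$
Keeping only the first two terms with negative sign gives
$$\rho\alpha+\beta\le\frac{\rho^2t}{2(\rho-1)}.\tag{4}$$
In particular, $t>0$.

**Lower bound.** We claim that
$$\rho\alpha+\beta\ge(\rho+1)t.\tag{5}$$
Concavity at the points $z\le a\le1$, together with $1-a=t-d$, gives
$$(1-z)E(a)\ge(t-d)\mu-(a-z)d.$$
Rearranging and using (3),
$$t\mu\le(1-z)E(a)+d(\mu+a-z)\le E(a)\left(1-z+\frac{\mu+a-z}\rho\right).$$
Since $\mu+a=\rho z+F(z)$, this says
$$\alpha\,\big(\rho+F(z)-z\big)\ge\rho t.\tag{6}$$

*Case 1: $z\le b$.* We have $\rho z\ge\mu\ge E(a)\ge\rho d$, so $F(z)-z\le a-d=\rho-1$. Then (6) gives $(2\rho-1)\alpha\ge\rho t$. Next, $a-b=ta+E(a)>t(a-z)$. Concavity at $z\le b<a$ therefore gives
$$\beta\ge\alpha+(1-\alpha)\frac{a-b}{a-z}\ge\alpha+(1-\alpha)t=t+(\rho-1)\alpha.$$
So $\rho\alpha+\beta\ge(2\rho-1)\alpha+t\ge(\rho+1)t$.

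*Case 2: $z>b$.* Put $\xi=z/b>1$. Concavity and $E(0)=0$ give $\beta\ge1/\xi$.

Since $\rho^2>2$, the map $F$ is not renormalizable. Thus $b>x^*$, so $F(b)<b$, that is, $G(b)+b>a$. Convexity of $G$ gives $G(z)+z>\xi a$, so $F(z)-z<-(\xi-1)a$. Now (6) implies first that $\alpha\ge t$, and then that
$$\rho\alpha\ge\rho t+ta(\xi-1).$$
We have $a>1/4$ by (2), and $t<16/25$. By the AM-GM inequality,
$$\rho\alpha+\beta\ge\rho t+t\left(\frac{\xi-1}4+\frac{25}{16\xi}\right)\ge\rho t+t.$$

This proves (5). Comparing it with (4) gives $2(\rho^2-1)\le\rho^2$, contradicting $\rho>\sqrt2$. ∎

### A.2 Proof of Lemma 3

Let $\rho=\rho(h)$ and $C_k=C_X(h^k|_X)$. We have $C_1\ge1$, $C_{k+m}\ge C_kC_m$ and $C_k\le M(h^k)$. Hence $C_k$ is nondecreasing and $C_k\le\rho^k$.

If both $[-b,0]$ and $[0,a]$ cover $X$, then $C_k\ge2^k$ and we are done. Otherwise $h(X)=X$, and $m_k=M(h^k|_X)$ is at least $\rho^k$.

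Consider a monotone piece of $h^k|_X$ with image $U$. Two more iterations split it into at most two pieces, unless both $U$ and $h(U)$ contain $0$. In that case it splits into at most four, and $h^2(U)$ contains $c_1$ and $c_2$, hence all of $X$. There are at most $C_{k+2}$ such pieces, so
$$m_{k+2}\le2m_k+2C_{k+2}.$$

Let $n$ be minimal with $2\sum_{i\ge n}(2/\rho_0^2)^i\le1/4$. Unroll the recurrence, bounding $C_{k-2i}$ by $C_k$ for $i<n$ and by $\rho^{k-2i}$ otherwise:
$$\rho^k\le m_k\le2^{\lceil k/2\rceil}+2\sum_{0\le i<k/2}2^iC_{k-2i}\le2^{\lceil k/2\rceil}+2^{n+1}C_k+\frac{\rho^k}4.$$
Let $k_0$ be minimal such that $2^{\lceil k/2\rceil}\le\rho_0^k/4$ for all $k\ge k_0$. For these $k$ we get $C_k\ge2^{-n-2}\rho^k$. For smaller $k$ we have $C_k\ge1\ge2^{-k_0}\rho^k$. Both $n$ and $k_0$ are nonincreasing in $\rho_0$. ∎

### A.3 Proof of Lemma 4

Write $w_j=|X_j|$. Since $L\ge\rho>1$, inequality (2) gives $w_0>1-1/\rho\ge\delta$. Suppose $j<q$ and $R^{j+1}F$ is defined. We must show that $\zeta=8w_{j+1}/w_j$ is at least $\delta$, so we may assume $\zeta<1$. Put $N=2^j$, and note that $L^N<\rho^{2N}\le2$.

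The interval $X_j$ has endpoints $c_N$ and $c_{2N}$, on opposite sides of $0$. Let $Y_0$ be the interval between $0$ and $c_N$, and let $Y_i=F^i(Y_0)$. The map $F^N$ sends $Y_0$ homeomorphically onto $X_j$. So for $0\le i<N$, the interval $Y_i$ lies on one side of $0$, has endpoints $c_i$ and $c_{N+i}$, and has length at least $w_j/2$. Also,
$$|Y_0|=w_j-|c_{2N}|\ge w_j-w_{j+1}\ge(1-\zeta)w_j.$$

For $0\le i<2N$, the interval $Z_i=F^i(X_{j+1})$ contains $c_i$ and has length at most $4w_{j+1}=\zeta w_j/2$.

Fix $i<N$ and let $e=\min(|c_i|,|c_{N+i}|)$. One of $Z_i$ and $Z_{N+i}$ lies in $\{|x|\le e+\zeta|Y_i|\}$. By convexity, the Lipschitz constant of $F$ there is at most
$$\frac{G(e+|Y_i|)-G(e+\zeta|Y_i|)}{(1-\zeta)|Y_i|}\le\frac{|Y_{i+1}|}{(1-\zeta)|Y_i|}.$$
On the other interval it is at most $L$. Multiply these bounds over $i<N$ and apply (1) to $R^{j+1}F$:
$$\rho^{2N}\le\mathrm{Lip}(F^{2N}|_{X_{j+1}})\le\frac{L^N}{(1-\zeta)^N}\cdot\frac{w_j}{|Y_0|}\le\frac{L^N}{(1-\zeta)^{2N}}.$$
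Hence $1-\zeta\le\sqrt L/\rho$, as required. ∎

## Appendix B: Proofs for Section 4

### B.1 Proof of Lemma 5

Let $h$ be renormalizable, with $J=[-x^*,x^*]$. Let $\varphi:[-1,x^*]\to[-1,-x^*]$ be the inverse of its increasing branch. Assign the intervals $\pm\varphi^n(J)$ to the integer $n$.

The map $h^n$ sends each of them homeomorphically onto $J$. They have disjoint interiors, because the endpoints $\varphi^n(x^*)$ strictly decrease. A point outside $J$ maps into $[-1,x^*)$, so a point that first enters $J$ at time $n$ lies in $\pm\varphi^n(J)$. After entering, it can visit $0$ only at even time offsets.

This proves the case $j=1$. For larger $j$, apply the inductive hypothesis to $Rh$ and pull its intervals back from $J$ through these homeomorphisms. ∎

### B.2 Proof of Lemma 6

**Square roots.** Let $0<\pi<1$, and let $\psi:[\pi,1]\to[-1,\pi]$ be a decreasing homeomorphism. For an even continuous self-map $h$ of $[-1,1]$ with $h(\pm1)=-1$, define
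$$Q_\psi h(x)=\begin{cases}\psi^{-1}\big(-\pi h(x/\pi)\big),&|x|\le\pi,\\ \psi(|x|),&|x|\ge\pi.\end{cases}$$
This is a map of the same kind. It sends $[-\pi,\pi]$ into $[\pi,1]$ and satisfies
$$(Q_\psi h)^2(-\pi x)=-\pi h(x).\tag{7}$$

Put $m=12/\eta$ and $S=4m/\eta^2$. We use three concave piecewise linear maps $\psi_i$, with fixed points $\pi_i$ and operators $Q_i$. Below, "slope" means absolute slope.

- $\psi_1$ has $\pi_1=\eta$ and slope $\eta/2$ on $[\eta,1-\eta]$. It is affine on $[1-\eta,1]$, where its slope lies between $1/\eta$ and $2/\eta$.
- $\psi_2$ has slope $m$ until it reaches the value $-\pi_2\eta$, and slope $S^2$ afterwards. Here $\pi_2\in(0,1)$ solves $1-\pi_2=\pi_2(1+\eta)/m+(1-\pi_2\eta)/S^2$.
- $\psi_3$ has constant slope $S$, so $\pi_3=(S-1)/(S+1)$.

Both $\pi_2$ and $\pi_3$ are at least $1-2/m$. Hence $\lambda=\pi_2\pi_3^2\ge1-\eta/2$.

**Concavity is preserved.** Let $\mathcal K_S$ be the set of even concave $S$-Lipschitz self-maps of $[-1,1]$ with $h(\pm1)=-1$. We claim that $\Phi=Q_3Q_3Q_2Q_1$ maps $\mathcal K_S$ into itself.

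Let $h\in\mathcal K_S$. On $[0,\eta]$, the map $Q_1h$ is an increasing concave function of $h(x/\eta)$. It is therefore concave there, with slope at most $2S/\eta$ and values at least $\eta$. On $[\eta,1]$ it equals $\psi_1$, with values at most $\eta$. Its slope may drop at $\eta$, and $Q_2$ is designed to cancel that drop. The slopes of $Q_2Q_1h$ are:

- nondecreasing and at most $(2S/\eta)/S^2=\eta/(2m)$ on $[0,\pi_2\eta]$;
- first $\eta/(2m)$ and then a value in $[1/12,1/6]$ on $[\pi_2\eta,\pi_2]$;
- first $m$ and then $S^2$ on $[\pi_2,1]$.

So $Q_2Q_1h\in\mathcal K_{S^2}$. The operator $Q_3$ divides slopes by $S$ and adds outer pieces of slope $S$. It thus maps $\mathcal K_{S^2}$ into $\mathcal K_S\subset\mathcal K_{S^2}$, which proves the claim.

**The fixed point.** In the sup norm, $Q_1$, $Q_2$ and $Q_3$ have Lipschitz constants at most $2$, $1/m$ and $1/S$. So $\Phi$ is a contraction of the complete space $\mathcal K_S$ and has a fixed point $F$.

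If $h$ is strictly decreasing with $n$ linear pieces on $[s,1]$, then $Q_ih$ is strictly decreasing with at most $n+3$ pieces on $[\pi_is,1]$. Starting from $s=1$, we find that $F$ is strictly decreasing with $O(n)$ pieces on $[(\lambda\eta)^n,1]$. Hence $F$ is unimodal. By (7), $R^4F=F$ and $J_{4n}=(\lambda\eta)^n[-1,1]$.

**The interval $W$.** Let $H=Q_1F$. By (7),
$$F^8(-\lambda x)=-\lambda H(x),\qquad H^2(-\eta x)=-\eta F(x).$$
Put $A=[4\eta,1-\eta]$ and $W=-\lambda A$. Then $|W|=\lambda(1-5\eta)\ge1-6\eta$, and
$$\psi_1(A)=\eta\left[\tfrac12+\eta,\ 1-\tfrac32\eta\right]\subset\eta\lambda A=-\eta W.$$

We find $i_n$ by induction. We can take $i_0=1$, because $F(J_0)\supset[-1,0]\supset W$. If $W\subset F^i(J_{4n})$ with $1\le i\le16^n$, then
$$\psi_1(A)\subset-\eta F^i(J_{4n})=H^{2i}(\eta J_{4n}).$$
Both $A$ and $H^{2i-1}(\eta J_{4n})$ lie in $[\eta,1]$, where $H=\psi_1$ is injective. So $A\subset H^{2i-1}(\eta J_{4n})$. Multiplying by $-\lambda$ gives $W\subset F^{16i-8}(J_{4n+4})$. ∎

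### B.3 Proof of Lemma 7

Suppose $I=\bigcap_jJ_j=[-s,s]$ with $s>0$. Since $F$ is renormalizable, $b\le x^*<a<1$. The one-sided derivatives of $G$ are positive, finite and nondecreasing on $[s,a]$.

Let $N=2^j$. For $1\le i<N$, the intervals $F^i(J_j)$ have disjoint interiors and lie in $\{s\le|x|\le a\}$. Multiplying the ratios of largest to smallest slope over these intervals gives at most $K=(G'_-(a)/G'_+(s))^2$. So any two difference quotients of $F^{N-1}$ on $F(J_j)$ differ by a factor of at most $K$.

Since $F^N(J_j)\supset J_{j+1}\supset I$,
$$|F^N(I)|\ge\frac{|F(I)|}K\cdot\frac{|F^N(J_j)|}{|F(J_j)|}\ge\frac{s\,G(s)}K.$$
However, $F^N(I)\subset F^N(J_{j+1})\subset J_j\setminus\operatorname{int}J_{j+1}$, and the measure of this set tends to zero. This is a contradiction. ∎
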